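# The Price of Mini-Batching in Heavy-Tailed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$-dimensional linear bandits whose noise is a martingale difference sequence, independent of the learner's internal randomness, with conditional $(1+\epsilon)$-th moments at most one, where $0<\epsilon\le1$. We ask what is lost by holding an action fixed for many rounds, as the mini-batch algorithm of Medina and Yang does. For learners that change action at most $S$ times in $T$ rounds, with $Cn\log\log T\le S\le T$, the minimax expected regret on a worst-case action set is
$$\min\Big\{T,\ n\sqrt T\,(T/S)^{\frac{1-\epsilon}{2(1+\epsilon)}}\Big\}$$
up to factors depending only on $\epsilon$. Our main contribution is the lower bound. It holds for independent, non-identically distributed noise, and it also applies to budgets on the distance moved. With a unit cost per switch and $T\ge n^2$, the minimax rate is $n^{\frac{2+2\epsilon}{3+\epsilon}}T^{\frac2{3+\epsilon}}$. Thus, although mean losses never change, heavy tails produce every exponent between the stochastic $1/2$ and the adversarial $2/3$.

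## 1. Introduction

In many sequential decision problems, observations are occasionally enormous and changing one's decision is expensive. A trader faces both heavy-tailed returns and transaction costs. The two difficulties seem to have a common remedy: repeat each action for a while, and summarize the resulting batch with a robust estimator.

Heavy-tailed bandits were analyzed by (Bubeck et al., 2013), and the linear case by (Medina and Yang, 2016). In the latter model, the noise is a single martingale difference sequence with bounded $(1+\epsilon)$-th moments, added to the loss of whichever action is played. Their median of means algorithm uses $T^{\frac{2\epsilon}{1+3\epsilon}}$ mini-batches and has regret $\widetilde O(T^{\frac{1+2\epsilon}{1+3\epsilon}})$. They ask whether it can be modified to reach the optimal rate.

For $\epsilon\le1$, the regret was later reduced to $\widetilde O(nT^{\frac1{1+\epsilon}})$ by (Shao et al., 2018), and to $\widetilde O(n^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ by (Tajdini et al., 2025). Both papers give lower bounds with the same exponent of $T$, the second being $\Omega(n^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$. In their hard instances, however, the law of the noise depends on the action played. Randomization can cancel a bounded disturbance common to all actions, as in semiparametric bandits (Krishnamurthy et al., 2018; Kim et al., 2025), and symmetric noise permits $\widetilde O(\sqrt T)$ regret even without a mean (Zhong et al., 2021). None of these results says what mini-batching costs.

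The literature on switching offers two very different precedents. For bounded i.i.d. losses and a fixed number of arms, $O(\log\log T)$ switches suffice for near-optimal regret (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). For adversarial losses, $S$ switches give regret $\widetilde\Theta(T/\sqrt S)$, and a unit switching cost gives $\widetilde\Theta(T^{2/3})$ (Dekel et al., 2014; Altschuler and Talwar, 2018). The logarithm in the last rate was determined by (Gan, 2026). These adversarial lower bounds rely on losses that drift over time.

We show that mean-zero heavy-tailed noise can imitate such a drift, and we determine how well. After fixing notation in Section 2, we construct the noise in Section 3. Section 4 shows that, on the cube and for every $1\le S\le T$, it forces regret of order
$$\min\{T,\ n\sqrt T(T/S)^{\frac{1-\epsilon}{2(1+\epsilon)}}\}.$$
To our knowledge this is new even for two arms. Section 5 gives a matching randomized algorithm for every action set, provided that $S\ge Cn\log\log T$ and the noise is independent of the algorithm's coins. Neither bound has a logarithmic factor.

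Section 6 derives the rate $T^{2/(3+\epsilon)}$ for switching costs. It also shows that, in fixed dimension and with the number of batches used by Medina and Yang, randomized learners can improve the exponent $\frac{1+2\epsilon}{1+3\epsilon}$ to $\frac{1+\epsilon}{1+3\epsilon}$ and no further.

## 2. Notation and Preliminaries

Let $B_1$ be the Euclidean unit ball of $\mathbb R^n$, let $\mathcal X\subset B_1$ be compact, and let $\boldsymbol\mu\in B_1$ be unknown. In round $t\le T$ the learner plays $\mathbf x_t\in\mathcal X$ and observes $l_t=\boldsymbol\mu^\top\mathbf x_t+\eta_t$.

Fix $0<\epsilon\le1$ and $v>0$. The noise is *admissible* if
$$\mathbb E[\eta_t\mid\eta_{1:t-1}]=0,\qquad \mathbb E[|\eta_t|^{1+\epsilon}\mid\eta_{1:t-1}]\le v.$$
An *instance* is a vector $\boldsymbol\mu$ together with an admissible noise law. This is the model of (Medina and Yang, 2016), who consider deterministic learners. We also allow randomization: $\mathbf x_t$ is a measurable function of $l_{1:t-1}$ and of a random seed **independent of the noise sequence**. The learner knows $T$, $\epsilon$ and $v$.

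The regret, the number of switches and the movement are
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\boldsymbol\mu^\top\mathbf x_t-\min_{\mathbf x\in\mathcal X}\boldsymbol\mu^\top\mathbf x\Big),\quad \mathrm{Sw}_T=\sum_{t=2}^T\mathbb 1_{\mathbf x_t\ne\mathbf x_{t-1}},\quad \mathrm{Mv}_T=\frac12\sum_{t=2}^T\|\mathbf x_t-\mathbf x_{t-1}\|_2.$$
Note that $\mathrm{Mv}_T\le\mathrm{Sw}_T$. We write
$$\gamma=\frac\epsilon{1+\epsilon}\in(0,\tfrac12],\qquad \sigma=v^{\frac1{1+\epsilon}},\qquad \Phi(S)=n\sigma T^{1-\gamma}S^{\gamma-\frac12}=n\sigma\sqrt T\Big(\frac TS\Big)^{\frac{1-\epsilon}{2(1+\epsilon)}}.$$
The letters $c,C$ denote positive universal constants that may change between occurrences. We call $\mathcal X$ a *cube* if
$$\{\pm n^{-1/2}\}^n\subset\mathcal X\subset[-n^{-1/2},n^{-1/2}]^n.$$
For $n=1$ this includes the two-armed problem.

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $\mathrm{TV}(P,Q)\le\sqrt{2H^2(P,Q)}$. We use the following elementary substitute for the chain rule.

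**Lemma 1.** *Let $P,Q$ be laws of a finite sequence, specified by conditional laws $P_k(\cdot\mid o_{1:k-1})$ and $Q_k(\cdot\mid o_{1:k-1})$. Suppose that for every sequence $o$,*
$$\sum_kH^2\big(P_k(\cdot\mid o_{1:k-1}),Q_k(\cdot\mid o_{1:k-1})\big)\le D.$$
*Then $H^2(P,Q)\le D$.*

*Proof.* We use induction on the length. Let $h=H^2(P_1,Q_1)$. For each value of the first coordinate, the two laws of the remainder have $H^2\le D-h$. Integrating against $\sqrt{dP_1dQ_1}$ gives $1-H^2(P,Q)\ge(1-h)(1-(D-h))\ge1-D$. □

## 3. Multi-Scale Noise

A mean-zero variable can almost always equal a small nonzero value, provided a rare spike points the other way. This device appears in the lower bound of (Bubeck et al., 2013) and in the experiments of (Medina and Yang, 2016). With about one spike in $r$ rounds, the moment bound permits an offset of order $\sigma r^{-\gamma}$.

Offsets on a single time scale do not suffice, because the learner could compare the rounds just before and after a switch. Following the multi-scale random walk of (Dekel et al., 2014), we therefore use all dyadic scales. Our construction adds two features:

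- Every scale has its own spikes, which restore a zero mean while revealing little about the offset.
- The offsets grow geometrically toward the fine scales, at half the exponent that the moment bound permits. The moment spent and the information leaked are then both summable over scales.

Fix $1\le S\le T$, and let $r=2^J$ be the smallest power of two with $r\ge T/S$. For $0\le j\le J$, the *blocks of level $j$* are the nonempty sets $\{(k-1)2^j+1,\dots,k2^j\}\cap[1,T]$. Blocks of different levels are regarded as distinct. Let $I_j(t)$ be the block of level $j$ containing $t$. Set
$$a=\frac{\gamma\sigma r^{-\gamma}}{12},\qquad a_j=a\,2^{(J-j)\gamma/2}.$$

Let $f(u)=\cos^2(\pi u/2)\mathbb 1_{|u|\le1}$, the probability density familiar from the van Trees inequality. For $|u|\le1$, define a law on $\{-1,0,1\}$ by
$$q_{j,u}(1)=\frac{2-u}{2^{j+2}},\qquad q_{j,u}(-1)=\frac{2+u}{2^{j+2}},\qquad q_{j,u}(0)=1-2^{-j}.$$
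For $|u|>1$, put $q_{j,u}=q_{j,\operatorname{sign}u}$.

> **Algorithm 1** Multi-Scale Noise
>
> 1. For every block $I$, draw $u_I\sim f$ independently.
> 2. Given $\mathbf u=(u_I)$, draw $Z_{t,j}\sim q_{j,u_{I_j(t)}}$ independently for all $t,j$.
> 3. Return $\eta_t=\sum_{j=0}^Ja_j\big(u_{I_j(t)}+2^{j+1}Z_{t,j}\big)$.

**Lemma 2.** *For every fixed $\mathbf u$, the variables $\eta_t$ are independent, have mean zero, and satisfy $\mathbb E|\eta_t|^{1+\epsilon}\le v$.*

*Proof.* Independence holds by construction. The mean of $q_{j,u}$ is $-u/2^{j+1}$, so each summand is centered. Also $\|Z_{t,j}\|_{L_{1+\epsilon}}=2^{-j(1-\gamma)}$. Minkowski's inequality gives
$$\|\eta_t\|_{L_{1+\epsilon}}\le\sum_{j=0}^J3a_j2^{j\gamma}=3ar^\gamma\sum_{j=0}^J2^{-(J-j)\gamma/2}\le\frac{12ar^\gamma}\gamma=\sigma,$$
where we used $1-2^{-x}\ge x/2$ on $[0,1]$. □

The same inequality yields the second summability property:
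$$\sum_{j=0}^Ja_j^{-2}\le\frac2{\gamma a^2}.\tag{1}$$

**Lemma 3.** *For all real $u,u'$,*
$$H^2\big(f(\cdot-u),f(\cdot-u')\big)\le\frac{\pi^2}8(u-u')^2,\qquad H^2(q_{j,u},q_{j,u'})\le\frac{(u-u')^2}{2^{j+4}}.$$

*Proof.* The function $\varphi=\sqrt f$ is absolutely continuous on $\mathbb R$, and $\int(\varphi')^2=\pi^2/4$. The first claim follows from $\|\varphi(\cdot-u)-\varphi(\cdot-u')\|_{L_2}\le|u-u'|\,\|\varphi'\|_{L_2}$.

Clipping does not increase distances, so for the second claim we may assume $u,u'\in[-1,1]$. The masses at zero agree, and $|\sqrt{2\pm u}-\sqrt{2\pm u'}|\le|u-u'|/2$. □

## 4. Lower Bound

Throughout this section $\mathcal X$ is a cube. The movement of coordinate $i$ is
$$V_i=\frac{\sqrt n}2\sum_{t=2}^T|x_{t,i}-x_{t-1,i}|.$$
The Cauchy–Schwarz inequality gives $\frac1n\sum_iV_i\le\mathrm{Mv}_T$. Let $P_{\boldsymbol\mu}$ be the law of the action sequence under the noise of Algorithm 1, averaged over $\mathbf u$. We first show that a learner cannot determine $\mu_i$ without moving coordinate $i$.

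**Proposition 1.** *Suppose that $V_i\le8S$ for every seed and every sequence of losses. If $\boldsymbol\mu,\boldsymbol\mu'$ differ only in coordinate $i$, and by $2\Delta/\sqrt n$, then*
$$H^2(P_{\boldsymbol\mu},P_{\boldsymbol\mu'})\le\frac{512\,\Delta^2S}{\gamma n^2a^2}.$$

*Proof.* Let $t_I$ be the first round of a block $I$. If $I$ has level $j<J$, let $I^+$ be the block of level $j+1$ containing it, and set $\mathbf d_I=\mathbf x_{t_I}-\mathbf x_{t_{I^+}}$. If $I$ has level $J$, set $\mathbf d_I=\mathbf x_{t_I}$. These vectors telescope: $\sum_j\mathbf d_{I_j(t)}=\mathbf x_t$.

For a block of level $j$, define $w_I=u_I+\boldsymbol\mu^\top\mathbf d_I/a_j$. Then
$$l_t=\sum_{j=0}^Ja_j\big(w_{I_j(t)}+2^{j+1}Z_{t,j}\big).\tag{2}$$

Consider the following *record* of the game. It begins with the seed. For each round $t$, it lists first the variables $w_I$ with $t_I=t$, and then $Z_{t,0},\dots,Z_{t,J}$. By (2), the action $\mathbf x_t$ is a function of the record before round $t$, and this function does not involve $\boldsymbol\mu$. The same holds for $\mathbf d_I$ when $t_I=t$. By data processing, it suffices to compare the two laws of the record.

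For fixed $\boldsymbol\mu$, any initial segment of the record determines, and is determined by, the seed and the corresponding variables $u_I$ and $Z_{t,j}$. Hence, for a block $I$ of level $j$, the conditional laws given the preceding entries are:

- $w_I$ has density $f(\cdot-\boldsymbol\mu^\top\mathbf d_I/a_j)$;
- for $t\in I$, $Z_{t,j}$ has law $q_{j,\,w_I-\boldsymbol\mu^\top\mathbf d_I/a_j}$.

Let $D_I$ be $\sqrt n$ times the $i$-th coordinate of $\mathbf d_I$. Replacing $\boldsymbol\mu$ by $\boldsymbol\mu'$ shifts the parameter of each of these laws by $2\Delta|D_I|/(na_j)$. A block of level $j$ has at most $2^j$ rounds. By Lemma 3, its entries contribute at most
$$\Big(\frac{\pi^2}8+\frac1{16}\Big)\frac{4\Delta^2D_I^2}{n^2a_j^2}\le\frac{8\Delta^2D_I^2}{n^2a_j^2}$$
to the sum in Lemma 1.

At a level $j<J$, the time intervals $(t_{I^+},t_I]$ are pairwise disjoint, so $\sum_I|D_I|\le2V_i\le16S$. Since $|D_I|\le2$, we get $\sum_ID_I^2\le32S$. At level $J$ there are $\lceil T/r\rceil\le2S$ blocks, each with $|D_I|\le1$, so the same bound holds.

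Along every record, the total is therefore at most $256\Delta^2Sn^{-2}\sum_ja_j^{-2}$. Inequality (1) and Lemma 1 finish the proof. □

A stopping argument and Assouad's averaging over coordinates now give the main result.

**Theorem 1.** *Let $\mathcal X$ be a cube, $0<\epsilon\le1$, $v>0$ and $1\le S\le T$. There is a distribution over instances, each with independent noise, under which every learner with $\mathbb E[\mathrm{Mv}_T]\le S$ satisfies*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac14\min\Big\{T,\ \frac{\gamma^{3/2}}{1100}\,\Phi(S)\Big\}.$$
*In particular, a learner that makes at most $S$ switches in expectation on every instance has at least this expected regret on some instance.*

*Proof.* Set
$$\Delta=\min\Big\{1,\ \frac{na}{64}\sqrt{\frac\gamma S}\Big\},\qquad \boldsymbol\mu=\frac\Delta{\sqrt n}\boldsymbol\theta,$$
with $\boldsymbol\theta$ uniform on $\{\pm1\}^n$ and independent of $\mathbf u$. By Lemma 2, each pair $(\boldsymbol\theta,\mathbf u)$ defines an instance with independent noise. The regret is
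$$\mathrm{Reg}_T=\frac{\Delta T}n\sum_{i=1}^n(1+\theta_i\bar y_i),\qquad\text{where }\ \bar y_i=\frac{\sqrt n}T\sum_{t=1}^Tx_{t,i}\in[-1,1].$$

Fix $i$. Consider the learner that follows the given one until its next action would take the running value of $V_i$ above $8S$, and thereafter repeats its last action. Proposition 1 applies to this stopped learner. For any values of the other signs, its two laws corresponding to $\theta_i=\pm1$ have $H^2\le1/8$, and thus $\mathrm{TV}\le1/2$. The average of $1+\theta_i\bar y_i$ under these two laws is at least $1-\mathrm{TV}\ge1/2$.

Run both learners with the same seed and noise. They agree unless the original one has $V_i>8S$. Since $0\le1+\theta_i\bar y_i\le2$, the original learner satisfies
$$\mathbb E[1+\theta_i\bar y_i]\ge\frac12-2\,\mathbb P(V_i>8S)\ge\frac12-\frac{\mathbb E[V_i]}{4S}.$$
Averaging over $i$ gives $\mathbb E[\mathrm{Reg}_T]\ge\Delta T/4$. Finally, $r<2T/S$ implies $a\ge\gamma\sigma(S/T)^\gamma/17$, and $17\cdot64<1100$. □

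These instances remain valid in any model that additionally lets time-varying noise depend on the actions. For $S=\widetilde O(n)$, the quantity $\Phi(S)$ agrees up to logarithms with the upper bound of (Tajdini et al., 2025). For $\epsilon<1$ and $S=o(n^2)$, it is of larger order than their lower bound, which places no restriction on switching.

## 5. Shuffled Median of Means

We now show that Theorem 1 is tight. Under skewed noise, a median of batch means is biased. If batches are assigned to actions at random, however, all actions receive the same bias, and it cancels in comparisons. Related uses of randomness appear in semiparametric bandits (Krishnamurthy et al., 2018) and in regression with oblivious outliers (d'Orsi et al., 2021).

To save switches we explore only $N=2n+1$ actions at a time. The next lemma is an affine form of the volumetric spanners of (Hazan and Karnin, 2016). Its proof is the exchange argument of (Bhaskara et al., 2023).

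**Lemma 4.** *Every nonempty finite $\mathcal Y\subset\mathbb R^n$ contains points $\mathbf z_1,\dots,\mathbf z_N$, possibly repeated, such that each $\mathbf x\in\mathcal Y$ equals $\sum_i\alpha_i(\mathbf x)\mathbf z_i$ with $\sum_i\alpha_i(\mathbf x)=1$ and $\|\boldsymbol\alpha(\mathbf x)\|_2\le1$.*

*Proof.* Write $\bar{\mathbf x}=(\mathbf x,1)$, and work in the span of these vectors, which has dimension $D\le n+1$. Choose the points to maximize $\det\mathbf A$, where $\mathbf A=\sum_i\bar{\mathbf z}_i\bar{\mathbf z}_i^\top$.

Put $\alpha_i=\bar{\mathbf z}_i^\top\mathbf A^{-1}\bar{\mathbf x}$ and $h=\bar{\mathbf x}^\top\mathbf A^{-1}\bar{\mathbf x}$. Then $\sum_i\alpha_i\bar{\mathbf z}_i=\bar{\mathbf x}$ and $\|\boldsymbol\alpha\|_2^2=h$. Replacing $\mathbf z_i$ by $\mathbf x$ multiplies the determinant by
$$(1-\bar{\mathbf z}_i^\top\mathbf A^{-1}\bar{\mathbf z}_i)(1+h)+\alpha_i^2\le1.$$
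Summing over $i$ gives $(N-D)(1+h)+h\le N$. Thus $h\le D/(N-D+1)\le1$. □

> **Algorithm 2** Shuffled Median of Means
>
> **Input:** actions $\mathbf z_{1:N}$, batch length $r$, number of sweeps $K$.
>
> 1. Set $s=48\sigma r^{-\gamma}$.
> 2. In each sweep $k=1,\dots,K$, order the actions by an independent uniform cyclic shift, and play each for $r$ consecutive rounds.
> 3. Let $Y_{k,i}$ be the mean loss of $\mathbf z_i$ in sweep $k$, plus an independent variable uniform on $[-4s,4s]$.
> 4. Return $\widehat l_i=\mathrm{Median}(Y_{1,i},\dots,Y_{K,i})$ for each $i$.

**Proposition 2.** *Run Algorithm 2 from a deterministic round, with $K\ge16$ and actions that may depend on the past. There is a random variable $b$ such that the errors $e_i=\widehat l_i-\boldsymbol\mu^\top\mathbf z_i-b$ satisfy*
$$\big(\mathbb E\|\mathbf e\|_2^4\big)^{1/4}\le C\sigma r^{-\gamma}\sqrt{N/K}.$$

*Proof.* Let $\zeta_1,\dots,\zeta_{KN}$ be the noise averages over the successive batches. Put $M=\sigma r^{1-\gamma}$, so that $M^{1+\epsilon}=rv$. Within a batch, split $\eta_t$ into $\eta_t\mathbb 1_{|\eta_t|\le M}$ and $\eta_t\mathbb 1_{|\eta_t|>M}$, and center each part conditionally. Given the earlier noise, the first parts sum to a variable with second moment at most $rvM^{1-\epsilon}=M^2$. The second parts sum to a variable with first absolute moment at most $2rvM^{-\epsilon}=2M$. Hence
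$$\mathbb E\big[|\zeta_m|\ \big|\ \text{noise before batch }m\big]\le3M/r=s/16.\tag{3}$$
Let $G$ be the event that $|\zeta_m|\le s$ for at least $7/8$ of the batches. By (3) and the Markov and Azuma–Hoeffding inequalities, $\mathbb P(G^c)\le\exp(-K/128)$.

*Small deviations.* Condition on the entire noise sequence. For each $i$, the variables $Y_{k,i}-\boldsymbol\mu^\top\mathbf z_i$ are then independent over $k$. The average of their distribution functions is
$$F(y)=\frac1{KN}\sum_{m=1}^{KN}U(y-\zeta_m),$$
where $U$ is the distribution function of the uniform law on $[-4s,4s]$. This function does not depend on $i$.

On $G$ we have $F(2s)\ge\frac78\cdot\frac58>\frac12$, and similarly $F(-2s)<\frac12$. Moreover, $F$ is continuous and has slope at least $\frac7{64s}\ge\frac1{10s}$ on $[-3s,3s]$. On $G$, define $b\in[-2s,2s]$ by $F(b)=1/2$. Off $G$, set $b=0$. For $0<y\le s$, Hoeffding's inequality at the points $b\pm y$ yields
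$$\mathbb P(|e_i|>y)\le2\exp\Big(-\frac{Ky^2}{50s^2}\Big)+\exp\Big(-\frac K{128}\Big)\le3\exp\Big(-\frac{Ky^2}{128s^2}\Big).$$
Applying this at $y/12$ gives $\mathbb P(|e_i|>y)\le3\exp(-cKy^2/s^2)$ for all $0<y\le12s$.

*Large deviations.* Let $y>12s$. If $|e_i|>y$, then at least half of the batches assigned to index $i$ have $|\zeta_m|>y-6s\ge y/2$. Condition now on the shifts instead of the noise. By (3), each of these events has probability at most $s/(8y)$ given the earlier noise. A union bound over subsets of sweeps gives
$$\mathbb P(|e_i|>y)\le2^K\Big(\frac s{8y}\Big)^{K/2}\le2^{-K/2}\Big(\frac sy\Big)^8.$$

Integrating the two tail bounds against $4y^3\,dy$ gives $\mathbb E[e_i^4]\le Cs^4/K^2$. The claim follows from $\|\mathbf e\|_2^4\le N\sum_ie_i^4$. □

We use this estimator for successive elimination. As in (Cesa-Bianchi et al., 2013), there are only $O(\log\log T)$ phases.

Given $S$, let $K$ be the largest power of two with $4NK\le S$, and let $r$ be the smallest power of two with $NKr\ge T$. If $64N\le S\le T$, then
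$$K\ge16,\qquad S/8<NK\le S/4,\qquad T\le NKr<2T.\tag{4}$$
Put $\Lambda=Kr/16$ and $\lambda_0=1$. Let $\lambda_{k+1}$ be the smaller of $\Lambda$ and the least power of two exceeding $\lambda_k^{7/6}$. Stop at the first index $L$ with $\lambda_L=\Lambda$. Then
$$\lambda_k\ge2^k,\qquad\lambda_{k+1}\le2\lambda_k^{7/6},\qquad L+1\le C\log\log T.\tag{5}$$
The last bound holds because $\Lambda\le T$ and $\log_2\lambda_k\ge(7/6)^{k-1}$ for $1\le k<L$. Finally, define
$$K_k=\max\{K/\lambda_k,16\},\quad r_k=\min\{r,\Lambda/\lambda_k\},\quad\rho=\sigma r^{-\gamma}\sqrt{N/K},\quad\tau_k=\rho\lambda_k^{3/4}.$$
Both $K_k\le K$ and $r_k\le r$ are positive integers, and $K_kr_k=Kr/\lambda_k$.

> **Algorithm 3** Mini-Batch Elimination
>
> Let $\mathcal X_L\subset\mathcal X$ be a finite $1/T$-net of $\mathcal X$. For $k=L,L-1,\dots,0$, stopping after round $T$:
>
> 1. Apply Lemma 4 to $\mathcal X_k$ to obtain $\mathbf z_{1:N}$ and $\boldsymbol\alpha$.
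> 2. Run Algorithm 2 on $(\mathbf z_{1:N},r_k,K_k)$, and set $\widehat l(\mathbf x)=\sum_i\alpha_i(\mathbf x)\widehat l_i$.
> 3. Keep $\mathcal X_{k-1}=\{\mathbf x\in\mathcal X_k:\widehat l(\mathbf x)\le\min_{\mathcal X_k}\widehat l+\tau_k\}$.

**Theorem 2.** *There are universal constants $C_0,C$ with the following property. Let $\mathcal X\subset B_1$ be compact, $0<\epsilon\le1$, $T\ge16$ and $C_0n\log\log T\le S\le T$. Algorithm 3 always plays at most $S$ batches, so $\mathrm{Sw}_T\le S$. For every $\boldsymbol\mu\in B_1$ and every admissible noise independent of its seed,*
$$\mathbb E[\mathrm{Reg}_T]\le C\big(n+\Phi(S)\big).$$

*Proof.* For large enough $C_0$, both (4) and (5) hold, and the number of batches is at most
$$N\sum_kK_k\le2NK+16N(L+1)\le S.$$

Phase $k$ lasts $NKr/\lambda_k<2T/\lambda_k$ rounds, and phase $0$ alone is long enough to reach round $T$. For the analysis, extend the noise admissibly beyond $T$, for instance by zeros, and complete all phases. Let $m_k=\min_{\mathcal X_k}\boldsymbol\mu^\top\mathbf x$. The net costs at most $1$ in regret, so it suffices to bound the sum of the nonnegative terms $\boldsymbol\mu^\top\mathbf x_t-m_L$ over the completed run.

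Let $E_k$ be the value of $\|\mathbf e\|_2$ in phase $k$. By Proposition 2 and $\gamma\le1/2$,
$$(\mathbb EE_k^4)^{1/4}\le C\rho\,(r/r_k)^\gamma(K/K_k)^{1/2}\le C\rho\lambda_k^{1/2}.\tag{6}$$
By Lemma 4, $|\widehat l(\mathbf x)-\boldsymbol\mu^\top\mathbf x-b|\le E_k$ throughout $\mathcal X_k$. Therefore
$$\boldsymbol\mu^\top\mathbf x-m_k\le\tau_k+2E_k\qquad\text{for all }\mathbf x\in\mathcal X_{k-1}.\tag{7}$$

If $2E_k\le\tau_k$, a best action of $\mathcal X_k$ survives. In every case the minimizer of $\widehat l$ survives, and its mean loss is at most $m_k+2E_k$. Thus
$$0\le m_{k-1}-m_k\le2E_k\mathbb 1_{2E_k>\tau_k}\le16E_k^4/\tau_k^3.$$
Using (5) and (6), we obtain
$$\mathbb E[m_0-m_L]\le C\rho\sum_k\lambda_k^{-1/4}\le C\rho.\tag{8}$$

By (5)–(8), a round $t$ of a phase $k<L$ satisfies
$$\mathbb E[\boldsymbol\mu^\top\mathbf x_t-m_L]\le\tau_{k+1}+2\,\mathbb EE_{k+1}+\mathbb E[m_0-m_L]\le C\rho\lambda_{k+1}^{3/4}\le C\rho\lambda_k^{7/8}.$$
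Phase $L$ has only $16N$ rounds. Summing over phases,
$$\mathbb E[\mathrm{Reg}_T]\le1+32N+CT\rho\sum_k\lambda_k^{-1/8}\le C(n+T\rho).$$
Finally, (4) gives $T\rho\le N\sigma T^{1-\gamma}(NK)^{\gamma-1/2}\le C\Phi(S)$. □

Randomization is essential when $\epsilon<1$. The action of a deterministic learner is a function of the past noise, so admissible noise can reproduce the action-dependent instances of (Shao et al., 2018). Such a learner has worst-case regret $\Omega(T^{1/(1+\epsilon)})$ however often it switches.

## 6. Consequences

In this section $v=1$. Since $\Phi(S)\ge n$ and $\mathrm{Reg}_T\le2T$, Theorems 1 and 2 combine as follows.

**Corollary 1.** *Let $T\ge16$ and $C_0n\log\log T\le S\le T$. On a cube, the minimax expected regret of learners with at most $S$ switches lies between*
$$c\,\epsilon^{3/2}\min\{T,\Phi(S)\}\quad\text{and}\quad C\min\{T,\Phi(S)\}.$$
*The upper bound holds for every compact action set in $B_1$.*

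For fixed $n$ and $\epsilon$, this settles how far a mini-batch algorithm can be improved. Medina and Yang use $m=T^{2\epsilon/(1+3\epsilon)}$ batches, and
$$\Phi(m)=nT^{\frac{1+\epsilon}{1+3\epsilon}}.$$
Algorithm 3 attains this rate with no more batches. No choice of estimator, of randomization, or of adaptive batch lengths can improve its order. At the other extreme, when $\epsilon<1$, a guarantee of $O(\sqrt T)$ regret requires $\Omega(T)$ switches.

**Corollary 2.** *Let $\mathcal X$ be a cube, $T\ge n^2$ and $S_*=n^{\frac{2+2\epsilon}{3+\epsilon}}T^{\frac2{3+\epsilon}}$. The minimax values of $\mathbb E[\mathrm{Reg}_T+\mathrm{Sw}_T]$ and of $\mathbb E[\mathrm{Reg}_T+\mathrm{Mv}_T]$ both lie between $c\,\epsilon^{3/2}S_*$ and $CS_*$.*

*Proof.* We have $\Phi(S_*)=S_*$ and $n\sqrt T\le S_*\le T$. Under the distribution of Theorem 1 with $S=S_*$, every learner has either $\mathbb E[\mathrm{Mv}_T]>S_*$ or $\mathbb E[\mathrm{Reg}_T]\ge c\,\epsilon^{3/2}S_*$.

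For the upper bound, Theorem 2 applies with $S=S_*$ once $T$ exceeds a universal constant. For smaller $T$, any fixed action suffices. □

The dependence on $S$ requires infinite variance to be allowed, since $\Phi$ is constant when $\epsilon=1$. It also requires the noise law to vary over time.

**Corollary 3.** *Let $T\ge16$ and $T\ge C_0n\log\log T$. There is a learner with $O(n\log\log T)$ switches whose expected regret is $O(n\sqrt T)$ under every admissible i.i.d. noise.*

*Proof.* Take Algorithm 3 with $S=T$. In each phase, draw the shifts in advance and reorder the pulls so that those of each $\mathbf z_i$ are consecutive. Then assign each observation to the batch it would have belonged to. With the noise extended as an i.i.d. sequence, the data of each completed phase have the same law as before. The proof of Theorem 2 bounds the regret of the completed run, so it still applies. There are at most $N(L+1)$ switches. □

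For fixed $n$ and $0<\epsilon<1$, with unit switching costs, i.i.d. noise thus permits total cost $O(\sqrt T)$. Independent noise with the same means and the same moment bound forces $\Omega(T^{2/(3+\epsilon)})$.

## 7. Conclusion

We determined the trade-off between regret and switching for linear bandits whose heavy-tailed noise is independent of the learner's coins. For $C_0n\log\log T\le S\le T$ and a unit moment bound, the rate on a worst-case action set is tight in $n$, $T$ and $S$, up to factors depending only on $\epsilon$.

Some questions remain. For smaller budgets we have proved only the lower bound. The two bounds differ by a factor of order $\epsilon^{3/2}$, which matters as $\epsilon\to0$. Finally, Algorithm 3 needs to know $\epsilon$ and $v$, and we have not addressed its running time on large action sets.
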